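\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\Dom}{\mathrm{Dom}}
\newcommand{\link}{\mathrm{link}}
\newcommand{\mw}{\mathrm{mw}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\GCPB}{\mathrm{GCPB}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ZZ}{\mathbb{Z}}

\title{\bf Width and Complexity of Bag Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Atserias and Kolaitis proved that, over a fixed schema, testing bags for global consistency takes polynomial time if the schema is acyclic and is NP-complete otherwise. Their dichotomy treats all cyclic schemas alike and takes no account of the sizes of the domains. We introduce a width measure that accounts for both. Suppose that each attribute~$A$ has $n^{\alpha(A)}$ values, where $\alpha(A)$ is a fixed positive integer. The \emph{marginal width}~$w$ of the schema is then given by a formula in minimum vertex cuts. For every fixed schema and for multiplicities polynomial in~$n$, we give a randomized algorithm that decides global consistency in time $2^{O(n^w\log n)}$. For every cyclic schema, we also reduce 3-SAT with $n^w/(\log n)^{O(1)}$ clauses to this problem. Hence $w$ is the optimal exponent for all schemas, provided that 3-SAT with $s$ clauses has no randomized algorithm running in time $2^{O(s^{1-\varepsilon})}$ for any $\varepsilon>0$; we show that this proviso is necessary. We then prove a dichotomy for fixed schemas in which some attributes have domains of bounded size. If the other attributes are hierarchical in every prime piece of the schema, then global consistency is decidable in polynomial time for every fixed bound, even with multiplicities in binary. Otherwise, it is NP-complete for every sufficiently large bound.
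\end{abstract}

\section{Introduction}\label{sec:intro}

Acyclicity was the first structural explanation of why some database schemas are easier to work with than others. One of its characterizations, due to Beeri, Fagin, Maier, and Yannakakis~\cite{BFMY}, is that pairwise consistent relations are always globally consistent, that is, they are the projections of a single relation. For join evaluation, the distinction between acyclic and cyclic schemas was later refined by treewidth, hypertree width, and submodular width, which measure how far a schema is from being acyclic and which come with algorithms and conditional lower bounds~\cite{GLS,Grohe,Marx}.

Atserias and Kolaitis~\cite{AK} took up the study of consistency for bags, where a projection adds up multiplicities. They showed that the characterization of Beeri et al.\ remains true, and that the complexity changes. For relations, global consistency over any fixed schema is decidable in polynomial time. For bags, it is decidable in polynomial time over acyclic schemas and is NP-complete over all others. In statistics, the same problem asks whether there is a contingency table with prescribed margins.

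This dichotomy does not say which cyclic schemas are harder than others. It also assumes that every attribute may take arbitrarily many values, whereas schemas commonly mix identifiers with attributes that have few values. Our aim is to find the width measure that governs bag consistency, for every schema and for domains of unequal sizes.

Give each attribute~$A$ a positive integer weight~$\alpha(A)$ and a domain of size~$n^{\alpha(A)}$, and assume that multiplicities are polynomial in~$n$. Dynamic programming over partial sums, as in~\cite{Papa}, decides global consistency in time $2^{O(n^r\log n)}$, where $r$ is the largest weight of a hyperedge. The exponent~$r$ can be far from optimal, even for cyclic schemas. To describe the right one, call an induced subschema a \emph{prime piece} if it cannot be disconnected by deleting attributes of a single hyperedge. In a prime piece, choose three or more hyperedges, take the least weight of a vertex cut between two of them, and subtract the weight of the attributes common to all of them. The largest number obtained in this way is the \emph{marginal width}~$w$ of the schema. It is zero exactly for the acyclic schemas.

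Our main result has two parts, both unconditional. First, global consistency can be decided by a randomized algorithm in time $2^{O(n^w\log n)}$. Second, over every cyclic schema, the problem can express 3-SAT with $n^w/(\log n)^{O(1)}$ clauses. Consequently, $w$ is the optimal exponent under the randomized form of the Satisfiability Hypothesis of Stearns and Hunt~\cite{SH}, which states that 3-SAT with $s$ clauses cannot be solved in time $2^{O(s^{1-\varepsilon})}$ for any $\varepsilon>0$.\footnote{We do not assume the Exponential Time Hypothesis. A recent preprint~\cite{Ring} reports a running time of $2^{O(s/\sqrt{\log s})}$, which would refute that hypothesis but is compatible with the Satisfiability Hypothesis.} No weaker assumption would do, because the optimality of~$w$ for all schemas turns out to be equivalent to this hypothesis.

The hardness proof in~\cite{AK} passes to a minimal cyclic subschema. This cannot give the exponent, since there are schemas of arbitrarily large width all of whose minimal cyclic subschemas have width two. Our reduction uses a whole prime piece. It spreads a point of~$\ZZ^w$ over the attributes so that each of the chosen hyperedges determines the point. A positive semidefinite quadratic form, whose sum over a bag depends only on the given marginals, then forces these hyperedges to agree.

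The same reduction leads to a dichotomy for schemas in which only the attributes in a set~$U$ have unbounded domains. If the attributes in~$U$ are hierarchical in every prime piece, then global consistency is in deterministic polynomial time for every fixed bound on the other domains, even when multiplicities are written in binary. If they are not, then the problem is NP-complete for every sufficiently large bound. The dichotomy of Atserias and Kolaitis is the case in which $U$ contains all attributes.

\paragraph{Related Work}
The effect of domain sizes has been studied mainly for the triangle, that is, for three-way tables with given line sums. Irving and Jerrum~\cite{IJ} proved this case NP-complete. De Loera and Onn~\cite{DO} showed that it remains so when one attribute has three values, and they gave a dynamic program for two bounded attributes. For the triangle, their constant three is sharper than the one we obtain. Every schema with a single unbounded attribute is tractable by $n$-fold integer programming~\cite{DHOW}. The tractable side of our dichotomy uses the extension of that theory by Kouteck\'y, Levin, and Onn~\cite{KLO}, and the hierarchical condition comes from probabilistic databases~\cite{DS}. In a different direction, Atserias and Kolaitis~\cite{AKmon} extended the structural results of~\cite{AK} to relations over monoids. We know of no earlier work that determines the exponent for all schemas.

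Several of our tools have earlier sources. Splitting a schema along a subset of a hyperedge is familiar from hinge decompositions~\cite{GJC} and reducible statistical models~\cite{DSull}. Our algorithm combines the dynamic program of~\cite{DO} with the uncrossing argument of Gomory and Hu~\cite{GH} and the determinant method for exact matching (see~\cite{MVV}). Enforcing linear equations by a quadratic penalty that splits into local terms is an idea of Strassen~\cite{Strassen}. Vrana and Christandl~\cite{VC} combined it with orthogonal representations of graphs~\cite{LSS} to attain a minimum-cut bound for tensors. We need a version for a chosen family of hyperedges, which we obtain by the rubber-band method of Linial, Lov\'asz, and Wigderson~\cite{LLW}. Our gadgets for clauses are in the style of Holyer~\cite{Holyer}, and our use of complemented tables adapts a device from~\cite[Lemma~7]{AK}.

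\section{Preliminaries}\label{sec:prelims}

We write $[n]=\{1,\ldots,n\}$. Every attribute~$A$ has a domain~$\Dom(A)$. For a finite set~$X$ of attributes, an \emph{$X$-tuple}~$t$ assigns an element of $\Dom(A)$ to each $A\in X$, and $t[Y]$ is its restriction to $Y\subseteq X$. A \emph{signed bag} over~$X$ is an integer-valued function~$R$ on $X$-tuples that has finite support. It is a \emph{bag} if its values are non-negative, and then its \emph{cardinality} is the sum of its values. The \emph{marginal} $R[Y]$ maps each $Y$-tuple~$y$ to the sum of $R(t)$ over all $t$ with $t[Y]=y$.

A schema is identified with a hypergraph $H=(V,E)$ whose vertices are attributes, each of which lies in some hyperedge. A \emph{collection over~$H$} consists of a bag~$R_X$ over~$X$ for each $X\in E$. It is \emph{globally consistent} if some bag~$T$ over~$V$, called a \emph{witness}, satisfies $T[X]=R_X$ for all $X\in E$. It is \emph{pairwise consistent} if every two of its bags have a witness. We use the following results, numbered as in the arXiv version of~\cite{AK}.

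\begin{theorem}[Lemma 2, Theorem 3, and Corollary 3 in \cite{AK}]\label{thm:AK}
The following statements hold.
\begin{enumerate}\itemsep=0pt
\item A bag $R$ over $X$ and a bag $S$ over $Y$ have a witness if and only if $R[X\cap Y]=S[X\cap Y]$.
\item A globally consistent collection has a witness whose support contains at most $\sum_{X}\sum_{r}\log_2(R_X(r)+1)$ tuples.
\item Global consistency is in NP, even with multiplicities in binary.
\end{enumerate}
\end{theorem}

We refer to an application of the first statement as \emph{gluing} $R$ and~$S$.

Two vertices are adjacent in the \emph{primal graph} of~$H$ if they lie in a common hyperedge. For a non-empty $W\subseteq V$, the \emph{piece} $H|W$ is the hypergraph on~$W$ whose hyperedges are the maximal sets of the form $X\cap W$ with $X\in E$. For $k\geq3$, let $C_k$ be the cycle of length~$k$, and let $H_k$ consist of all $(k-1)$-element subsets of a $k$-element set. A hypergraph is \emph{acyclic} if and only if none of its pieces is isomorphic to some $C_k$ or~$H_k$. An equivalent condition is the \emph{running intersection property}: the hyperedges can be ordered so that each one after the first meets the union of its predecessors inside a single predecessor. See~\cite{BFMY} and \cite[Lemma~3]{AK}.

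\section{The Width of a Schema}\label{sec:width}

We first isolate the parts of a schema that can be tested for consistency independently of each other.

\paragraph{Prime Pieces}
A piece~$P$ of~$H$ is \emph{prime} if, whenever $S$ is a subset of a hyperedge of~$P$, deleting $S$ from the primal graph of~$P$ leaves a connected or empty graph. A pairwise consistent collection over~$H$ \emph{restricts} to the collection of the bags $R_X[X\cap W]$ over the piece~$H|W$.

\begin{lemma}\label{lem:pieces}
Let $H$ be a hypergraph.
\begin{enumerate}\itemsep=0pt
\item A pairwise consistent collection over $H$ is globally consistent if and only if its restriction to every prime piece is globally consistent.
\item A collection over a piece $H|W$ can be turned in polynomial time into a collection over~$H$ that is globally consistent if and only if the given one is. The largest cardinality does not increase, the attributes in~$W$ take no new values, and every other attribute takes at most one value.
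\end{enumerate}
\end{lemma}

\begin{proof}
For the first statement, one direction is clear. For the other, we show by induction on~$|W|$ that there is a bag~$T_W$ over~$W$ with $T_W[X\cap W]=R_X[X\cap W]$ for all $X\in E$. If $H|W$ is prime, this follows from the hypothesis and pairwise consistency. Otherwise, $W$ is the union of two proper subsets $L$ and~$L'$ such that each $X\cap W$ lies in one of them and $S=L\cap L'$ lies in a hyperedge~$Y$. Then $T_L[S]=R_Y[S]=T_{L'}[S]$, and we glue $T_L$ and~$T_{L'}$.

For the second statement, choose for each $X\in E$ a hyperedge of $H|W$ that contains $X\cap W$. Take the marginal of its bag on $X\cap W$, and pad the tuples with a fixed value on $X\setminus W$. Witnesses are transferred by padding in one direction and by taking a marginal in the other.
\end{proof}

\paragraph{Separations}
Let $\alpha$ assign a non-negative integer \emph{weight} to each attribute, and put $\alpha(S)=\sum_{A\in S}\alpha(A)$. A \emph{separation} of a hypergraph~$G$ is a pair $(L,L')$ of vertex sets such that every hyperedge is contained in $L$ or in~$L'$. Its \emph{order} is $\alpha(L\cap L')$. It \emph{separates} a hyperedge~$X$ from a hyperedge~$Y$ if $X\subseteq L$ and $Y\subseteq L'$. Let $\kappa_G(X,Y)$ be the least order of such a separation. Equivalently, $\kappa_G(X,Y)$ is the least weight of a vertex set that meets all paths from $X$ to~$Y$ in the primal graph, including paths with one vertex. Note that $\alpha(X\cap Y)\leq\kappa_G(X,Y)\leq\alpha(X)$.

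\paragraph{Marginal Width}
For a family $\CC$ of at least three hyperedges of~$G$, define
\begin{equation}\label{eq:link}
\link_G(\CC)\;=\;\min_{X,Y\in\CC}\kappa_G(X,Y)\;-\;\alpha\Bigl(\,\bigcap_{X\in\CC}X\Bigr).
\end{equation}
The \emph{marginal width} $\mw(H,\alpha)$ is the maximum of $\link_P(\CC)$ over all prime pieces~$P$ of~$H$ and all families~$\CC$ of at least three hyperedges of~$P$. It is zero if there is no such family. It never exceeds the largest weight of a hyperedge.

\begin{lemma}\label{lem:zero}
If all weights are positive, then $\mw(H,\alpha)=0$ if and only if $H$ is acyclic.
\end{lemma}

\begin{proof}
The hypergraphs $C_k$ and $H_k$ are prime and connected, and no vertex lies in all of their hyperedges. Hence a cyclic hypergraph has positive width. If $H$ is acyclic, then so is every piece. Suppose that a piece has two or more hyperedges, and let $X$ be the last one in a running intersection order. The intersection of~$X$ with the union of the others lies in another hyperedge~$Y$, and its deletion disconnects the non-empty sets $X\setminus Y$ and $Y\setminus X$. Thus every prime piece has just one hyperedge.
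\end{proof}

\begin{example}
With unit weights, $C_k$ has width~$2$. For $2\leq j<k$, the hypergraph of all $j$-element subsets of a $k$-element set has width~$j$, because a cut between two hyperedges must contain one of them. The triangle with weights $a\leq b\leq c$ has width $a+b$.
\end{example}

\begin{example}
Let $k\geq3$ and use unit weights. Take three \emph{blocks} $\{A_1,\ldots,A_k\}$, $\{B_1,\ldots,B_k\}$, $\{D_1,\ldots,D_k\}$ as hyperedges, together with the pairs $\{A_i,B_i\}$ and $\{B_i,D_i\}$ for $i\in[k]$. The middle block separates the other two, so a prime piece has at most two hyperedges with more than two elements. Since $C_4$ is a piece, the width is~$2$. Now add the single hyperedge $\{A_1,D_1\}$. The whole hypergraph becomes prime, and the family of the three blocks shows that its width is~$k$. Yet it has no piece $H_j$ with $j\geq4$, so all of its minimal cyclic pieces have width~$2$.
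\end{example}

\section{The Exponent of Bag Consistency}\label{sec:exponent}

Fix a hypergraph $H$ and positive integer weights~$\alpha$. The problem $\GCPB(H,\alpha)$ asks: given $n\geq2$ and a collection over~$H$ with $\Dom(A)=[n^{\alpha(A)}]$ for every~$A$, is the collection globally consistent? We write $N$ for the maximum of~$n$ and the cardinalities of the given bags. Constants in the $O$-notation may depend on $H$ and~$\alpha$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $H$ be a hypergraph, let $\alpha$ be positive integer weights, and let $w=\mw(H,\alpha)$.
\begin{enumerate}\itemsep=0pt
\item $\GCPB(H,\alpha)$ has a randomized algorithm with one-sided error that runs in time $N^{O(n^w)}$.
\item If $H$ is cyclic, then there is a polynomial-time reduction from 3-SAT to $\GCPB(H,\alpha)$ that maps formulas with $s$ clauses to instances with $n\leq s^{1/w}(\log s)^{O(1)}$ and $N\leq n^w$.
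\end{enumerate}
\end{theorem}

Let $\ex(H,\alpha)$ be the infimum of the numbers $\gamma>0$ such that, for every fixed~$k$, the instances of $\GCPB(H,\alpha)$ with $N\leq n^k$ can be decided with bounded error in time $2^{O(n^\gamma)}$. Let $\sigma\leq1$ be the infimum of the numbers $\gamma>0$ such that 3-SAT with $s$ clauses can be decided with bounded error in time $2^{O(s^\gamma)}$. The \emph{randomized Satisfiability Hypothesis} is the statement that $\sigma=1$.

\begin{theorem}\label{thm:exponent}
For every hypergraph $H$ and all positive integer weights~$\alpha$,
\[
\sigma\cdot\mw(H,\alpha)\;\leq\;\ex(H,\alpha)\;\leq\;\mw(H,\alpha).
\]
Moreover, the following statements are equivalent:
\begin{enumerate}\itemsep=0pt
\item[(a)] The randomized Satisfiability Hypothesis holds.
\item[(b)] $\ex(H,\alpha)=\mw(H,\alpha)$ for every $H$ and all positive integer weights~$\alpha$.
\end{enumerate}
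\end{theorem}

The next three subsections develop the algorithm and the reduction. Both theorems are then proved in Section~\ref{sec:proofs}.

\subsection{The Algorithm}

In this subsection, the hyperedges of a hypergraph form a list, in which repeated sets and the empty set are allowed. Fix $w\geq0$. A set~$X$ of attributes is \emph{large} if $\alpha(X)>w$, and \emph{small} otherwise. There are at most $(N+1)^{n^w}$ bags of cardinality at most~$N$ over a small set. A hypergraph~$G$ is \emph{thin} if $\link_G(\CC)\leq w$ for every family~$\CC$ of at least three large hyperedges.

\begin{lemma}\label{lem:thin}
Over a fixed thin hypergraph $G$, global consistency can be decided with one-sided error in time $N^{O(n^w)}$.
\end{lemma}

\begin{proof}
The algorithm is recursive. It rejects if two bags have different cardinalities, and it accepts if all bags are empty. Otherwise, let $\nu\leq N$ be the common cardinality. There are three cases.

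\paragraph{Case 1.} There are at most two large hyperedges. Let $X_1,X_2$ be two hyperedges such that all others are small; if the list is too short, append the empty set with the bag of cardinality~$\nu$. List the tuples of $R_{X_1}$ as $r_1,\ldots,r_\nu$ and those of $R_{X_2}$ as $r'_1,\ldots,r'_\nu$, each as often as its multiplicity. Introduce an indeterminate $z_{Y,y}$ for each other hyperedge~$Y$ and each $Y$-tuple~$y$. There are $O(n^w)$ of these. Consider the $\nu\times\nu$ matrix whose $(i,j)$-entry is
\[
\sum_{t\,:\;t[X_1]=r_i,\ t[X_2]=r'_j}\xi_{i,j,t}\prod_Y z_{Y,t[Y]},
\]
where $t$ ranges over tuples on all vertices of~$G$ and the $\xi_{i,j,t}$ are further indeterminates.

A term of the determinant chooses a permutation and one tuple~$t$ for each row. The chosen tuples form a bag with marginals $R_{X_1}$ and~$R_{X_2}$, and every such bag arises in this way. Different choices give different monomials in~$\xi$. Hence the coefficient of $\prod_{Y,y}z_{Y,y}^{R_Y(y)}$ is a non-zero polynomial in~$\xi$ if and only if there is a witness. Substitute independent uniform elements of $[2N]$ for the~$\xi_{i,j,t}$. By the Schwartz--Zippel lemma, a non-zero coefficient, which has degree~$\nu$, stays non-zero with probability at least~$1/2$. The determinant has degree at most~$N$ in each~$z_{Y,y}$, so the coefficient can be interpolated from $(N+1)^{O(n^w)}$ integer determinants.

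\paragraph{Case 2.} Two large hyperedges $X_1,X_2$ satisfy $\kappa_G(X_1,X_2)\leq w$. Let $(L,L')$ be a separation of least order between them, and put $S=L\cap L'$. Then $S$ is small. Let $G_L$ consist of~$S$ and the hyperedges contained in~$L$, and define $G_{L'}$ likewise. By gluing, the collection is globally consistent if and only if some bag over~$S$ of cardinality~$\nu$ makes the collections over $G_L$ and $G_{L'}$ both globally consistent. We try all such bags and recurse. Neither $X_1$ nor $X_2$ is contained in~$S$, so both new hypergraphs have fewer large hyperedges than~$G$.

We check that $G_L$ is thin; the argument for $G_{L'}$ is symmetric. It suffices to prove that $\kappa_{G_L}(X,Y)\leq\kappa_G(X,Y)$ for large hyperedges $X,Y$ of~$G_L$. Let $(M,M')$ be a separation of~$G$ of least order with $X\subseteq M$ and $Y\subseteq M'$. After exchanging the roles of $X$ and~$Y$ if necessary, we have $X_2\subseteq M$. The pairs
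\[
(L\cup M',\;L'\cap M)\qquad\text{and}\qquad(L\cap M',\;L'\cup M)
\]
are separations of~$G$, and counting each vertex shows that their orders add up to $\alpha(S)+\kappa_G(X,Y)$. The first separates $X_1$ from~$X_2$, so its order is at least~$\alpha(S)$. Thus the second has order at most $\kappa_G(X,Y)$. It separates $Y$ from~$X$, and its second side contains~$S$. Intersecting both sides with~$L$ gives the required separation of~$G_L$.

\paragraph{Case 3.} There are at least three large hyperedges, and $\kappa_G(X,Y)>w$ for every two of them. Let $Z$ be the intersection of all large hyperedges. Since $G$ is thin, \eqref{eq:link} shows that $Z$ is not empty. Let $G-Z$ be obtained by deleting $Z$ from every hyperedge. Its large hyperedges come from large hyperedges of~$G$. For a family of these, both terms in~\eqref{eq:link} drop by~$\alpha(Z)$, so $G-Z$ is thin.

Every bag~$T$ over the vertices of~$G$ is the sum of its \emph{slices}~$T_z$, where $z$ is a $Z$-tuple and $T_z$ is the part of~$T$ on the tuples that extend~$z$. For a large hyperedge~$X$, the condition $T[X]=R_X$ says that each $T_z[X]$ is the corresponding slice of~$R_X$. A \emph{profile} is a choice, for each small hyperedge~$Y$, of a bag bounded pointwise by~$R_Y$. There are $N^{O(n^w)}$ profiles. Call a profile \emph{feasible for~$z$} if some bag on the tuples extending~$z$ has this profile as its small marginals and has the required large marginals. To test this, check that all tuples in the profile agree with~$z$, delete the attributes in~$Z$, and recurse on $G-Z$. A witness exists if and only if we can choose a feasible profile for each~$z$ so that the chosen profiles add up to $(R_Y)_Y$. We decide this by going through the $Z$-tuples in order and maintaining the set of profiles that occur as partial sums.

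\medskip
The number of vertices plus the number of large hyperedges drops in every recursive call, and the list of hyperedges does not grow. Thus the recursion has constant depth. Each call makes $N^{O(n^w)}$ further calls and does $N^{O(n^w)}$ other work. Only Case~1 can err, and only by rejecting, so an inconsistent collection is never accepted. If each test in Case~1 is repeated $O(n^w\log N)$ times, then with probability at least $2/3$ none of them errs.
\end{proof}

\subsection{From Formulas to Tables}

The reduction first encodes a formula in the line sums of an $m$-dimensional table. The indices of this table will have locations in~$\ZZ^w$, and the displacement between indices that occur together will be computable from short tags.

An \emph{edge formula} consists of a simple bipartite graph~$\Gamma$ of maximum degree at most three, whose edges are Boolean variables, and a set of clauses at each vertex. A clause at~$v$ is a non-empty disjunction of literals on distinct edges incident with~$v$. Clauses at different vertices are regarded as different. A \emph{$(q,\tau)$-layout in dimension~$w$} gives every vertex a \emph{location} $\ell(v)\in\{0,\ldots,q-1\}^w$ and a \emph{color} $\chi(v)\in[\tau]$ so that the following conditions hold.
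\begin{enumerate}\itemsep=0pt
\item[(L1)] A vertex is determined by its location and its color.
\item[(L2)] The color of a vertex determines its side of the bipartition.
\item[(L3)] There is a function $\delta$ such that $\ell(u)-\ell(v)=\delta(\chi(u),\chi(v))$ whenever $u$ and $v$ are equal or adjacent.
\end{enumerate}

\begin{lemma}\label{lem:layout}
Fix $w\geq1$. From a 3-CNF formula with $s$ clauses, one can compute in polynomial time an equisatisfiable edge formula with a $(q,\tau)$-layout in dimension~$w$, for either of the following choices of parameters:
\begin{enumerate}\itemsep=0pt
\item $q=O(s^{1/w})$ and $\tau=O(\log^4s)$;
\item $q=O(s^2)$ and $\tau=O(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the usual splitting of variables, we may assume that every variable occurs at most three times, and at most once in each clause, and that there are at most $s'=O(s)$ variables and at most $s'$ clauses. Any subdivision of the incidence graph carries an equisatisfiable edge formula: keep the clauses at their vertices, and require at every other vertex that the incident edges be equal.

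Suppose that such a subdivision is placed in $\{0,\ldots,q-1\}^w$ with at most $\lambda$ vertices at each point and at most $\theta$ different displacements along edges. Subdivide every edge once more, placing the new vertex at the location of one end. The graph is now bipartite. Choose a labeling with $O(1)$ labels in which vertices at distance one or two get different labels. Let the color of a vertex record its side, its label, its index among the vertices at its location, and the label and displacement of each neighbor. This is a layout with $\tau=O(\lambda\theta^3)$.

For the first choice, let $q\geq2$ be the least power of two with $q^w\geq s'$, and identify the points with the strings of $r=w\log_2q$ bits. Place the variables at distinct points, and do the same with the clauses. By K\H{o}nig's edge-coloring theorem, the incidence graph is a union of three matchings, and each of them extends to a permutation of $\{0,1\}^r$. By the construction of Bene\v{s} networks~\cite{Benes}, such a permutation can be written, in time polynomial in~$2^r$, as a product of $2r-1$ permutations each of which changes at most one bit of every string. Subdivide each edge along the resulting trajectory. Then $\lambda$ and $\theta$ are $O(r)=O(\log s)$.

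For the second choice, place variable~$i$ at $(i,0)$ and clause~$j$ at $(0,j)$. Route an edge between them through $(i,j)$ by unit steps, first vertically and then horizontally. Each row and each column carries $O(1)$ routes. Map the point $(i,j)$ to $(i+(s'+1)j,0,\ldots,0)$. Then $\lambda$ and $\theta$ are~$O(1)$.
\end{proof}

Given a set of \emph{symbols}, a \emph{line in direction~$k$} is a set of $m$-tuples of symbols obtained by fixing all entries except the $k$-th. The \emph{line sums} of a function on $m$-tuples are its sums over the lines. A function on a subset of the $m$-tuples is extended by zero.

\begin{lemma}\label{lem:table}
Fix $m\geq3$. From an edge formula on~$\Gamma$, one can compute in polynomial time a set of symbols, a set~$J$ of $m$-tuples of symbols, called cells, and a function $b:J\to\{-1,0,1,2\}$ with the following properties.
\begin{enumerate}\itemsep=0pt
\item[(T1)] Every symbol is owned by one vertex of~$\Gamma$, and every vertex owns $O(1)$ symbols. The entries of each cell are owned by the ends of a single edge.
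\item[(T2)] If all $m$ lines through an $m$-tuple meet $J$, then that tuple is in~$J$.
\item[(T3)] If the formula is satisfiable, then some function $J\to\{0,1,2\}$ has the same line sums as~$b$. If it is not, then no function $J\to\ZZ_{\geq0}$ does.
\end{enumerate}
\end{lemma}

\begin{proof}
Every vertex is a symbol, owned by itself. Every clause~$c$ is a symbol, owned by its vertex~$u_c$. Further symbols will be \emph{private} to an edge and owned by one of its ends.

Consider an edge $e=uv$ that occurs in the clauses $c_1,\ldots,c_p$. Take symbols $a_i,a'_i$ for $i$ modulo $2p+2$, and form the cycle of pairs in which $(a_i,a'_i)$ has sign~$+1$ and $(a_{i+1},a'_i)$ has sign~$-1$. For $j\in[p]$, let $a'_{2j}$ and exactly one of $a_{2j},a_{2j+1}$ be the symbol~$c_j$. All the others are distinct symbols private to~$e$. Thus the only pairs without a private symbol are the pairs $(c_j,c_j)$, and we are free to choose their signs. For a pair $(a,a')$ of the cycle and $v_3,\ldots,v_m\in\{u,v\}$, put
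\[
g_e(a,a',v_3,\ldots,v_m)=\mathrm{sign}(a,a')\cdot(-1)^{|\{k\,:\,v_k=v\}|},
\]
and let $g_e$ be zero elsewhere. Let $J_e$ be the support of~$g_e$, and let $J=\bigcup_eJ_e$. Then (T1) holds. A line meets $J_e$ in no cell or in two cells of opposite signs, so all line sums of~$g_e$ vanish.

The \emph{clause cell} of~$c$ is $(c,c,u_c,\ldots,u_c)$. Choose the signs so that $g_e$ is $+1$ on this cell if $e$ occurs positively in~$c$, and $-1$ if it occurs negatively. The cells that are not clause cells are \emph{ordinary}. The only symbols that $J_e$ shares with another $J_{e'}$ are the common end of $e$ and~$e'$ and clauses at that end. It follows that an ordinary cell lies in just one~$J_e$, and that a line meeting both $J_e$ and $J_{e'}$ contains a clause cell of~$J_e$. In particular, a line through two ordinary cells of~$J_e$ contains no other cell.

To prove (T2), let all lines through $F=(F_1,\ldots,F_m)$ meet~$J$. As $m\geq3$, every two entries of~$F$ occur together, in their positions, in some cell. Hence $(F_1,F_2)$ is a pair in the cycle of some edge~$e$, and $F_3,\ldots,F_m$ are vertices that are pairwise equal or adjacent. If the pair contains a private symbol, then these vertices are ends of~$e$, and $F\in J_e$. Otherwise, the pair is $(c,c)$, and each of these vertices is an end of an edge that occurs in~$c$. Since no two neighbors of~$u_c$ are adjacent, they are all ends of one such edge~$e'$, and $F\in J_{e'}$.

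Next we show that every $y:J\to\ZZ$ with zero line sums has the form $\sum_ez_eg_e$ with integers~$z_e$. Join two cells of~$J_e$ if they lie on a line. The resulting graph is the product of a cycle and a cube of dimension $m-2\geq1$. Each copy of the cube contains at most one clause cell, and no two consecutive copies both contain one. Hence the ordinary cells of~$J_e$ induce a connected subgraph. Both $y$ and $g_e$ take opposite values at adjacent cells of this subgraph, so $y=z_eg_e$ on it for some integer~$z_e$. Now $y-\sum_ez_eg_e$ has zero line sums and is supported on clause cells. A line in direction~$m$ contains at most one clause cell, so this difference is zero.

On an ordinary cell of~$J_e$, let $b$ be $0$ if $g_e=1$ and $1$ if $g_e=-1$. On the clause cell of~$c$, let $b$ be the number of negative literals of~$c$, minus one. The integer functions on~$J$ with the line sums of~$b$ are exactly the functions $b+\sum_ez_eg_e$. On the ordinary cells of~$J_e$, such a function takes the values $z_e$ and $1-z_e$, and both occur. So non-negativity there means that $z_e\in\{0,1\}$. The value on the clause cell of~$c$ is then the number of literals of~$c$ that are true under~$z$, minus one. This proves~(T3).
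\end{proof}

\subsection{From Tables to Bags}

In this subsection, weights are allowed to be zero; this will be needed in Section~\ref{sec:bounded}. Assume that $w=\mw(H,\alpha)\geq1$. Choose a prime piece $P=(V,E)$ and a family $\CC=\{X_1,\ldots,X_m\}$ of $m\geq3$ of its hyperedges with $\link_P(\CC)\geq w$, such that $\CC$ is maximal under inclusion. Put $Z=X_1\cap\cdots\cap X_m$.

Give each attribute $A\in V\setminus Z$ a set of $\alpha(A)$ \emph{coordinates}. Let $\Omega$ be the set of all coordinates, and let $\Omega_Y$ be the set of coordinates of the attributes in~$Y$. Make $\Omega$ a graph by turning every $\Omega_Y$ with $Y\in E$ into a clique.

\begin{lemma}\label{lem:form}
There is a symmetric positive semidefinite rational matrix~$Q$, indexed by~$\Omega$, that vanishes at all pairs of distinct non-adjacent coordinates and whose kernel~$K$ has dimension~$w$ and the following properties.
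\begin{enumerate}\itemsep=0pt
\item[(Q1)] For $X\in\CC$, no non-zero vector of $K$ vanishes on $\Omega_X$.
\item[(Q2)] For $Y\in E\setminus\CC$, some non-zero vector of $K$ vanishes on $\Omega_Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
All vector spaces are over the rationals. For hyperedges $X,Y$, let $\mu(X,Y)$ be the least number of coordinates that meet all paths from $\Omega_X$ to~$\Omega_Y$. This number is the minimum of $\alpha((L\cap L')\setminus Z)$ over the separations $(L,L')$ of $X$ from~$Y$ in~$P$. Indeed, the coordinates of $L\cap L'$ meet all such paths. Conversely, if a set of coordinates meets all such paths, then the attributes that have no coordinate outside this set meet all paths from $X$ to~$Y$ in the primal graph.

Since $X_k\cap X_l\supseteq Z$, we get $\mu(X_k,X_l)=\kappa_P(X_k,X_l)-\alpha(Z)\geq w$ for all $k,l$. We claim that $\mu(X_1,Y)<w$ for $Y\notin\CC$. Otherwise, as $\Omega_{X_1}$ is a clique, we would have
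\[
\mu(X_k,Y)\geq\min\{\mu(X_k,X_1),\mu(X_1,Y)\}\geq w
\]
for all~$k$. Then $\kappa_P(X_k,Y)\geq w+\alpha(Z\cap Y)$, and so $\link_P(\CC\cup\{Y\})\geq w$, contrary to maximality.

Put $B=\Omega_{X_1}$ and $I=\Omega\setminus B$. Call a symmetric matrix~$D$ on~$\Omega$ \emph{admissible} if it vanishes at all pairs of distinct non-adjacent coordinates and its submatrix $D_{II}$ is positive definite. For such a matrix, let
\[
K_D=\{x: D_{II}x_I+D_{IB}x_B=0\}.
\]
The part $x_B$ of a vector in~$K_D$ is arbitrary and determines the rest.

Fix $k$. By Menger's theorem, there are $w$ disjoint paths from $B$ to~$\Omega_{X_k}$, each of which meets $B$ only in its first vertex. Let $D$ have entries $3$ on the diagonal, $-1$ on the edges of these paths, and $0$ elsewhere. It is admissible by diagonal dominance. Solving the equations of~$K_D$ backwards along a path shows that the value at its first vertex is a fixed multiple of the value at its last vertex. As the values at the first vertices are arbitrary, the restriction of~$K_D$ to~$\Omega_{X_k}$ has rank at least~$w$. Thus a certain $w\times w$ minor of the map $x_B\mapsto x_{\Omega_{X_k}}$ is a non-zero rational function of the free entries of~$D$. Admissibility is an open condition on these entries. Hence there is one admissible rational~$D$ for which the rank is at least~$w$ for all~$k$.

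For this~$D$, the vectors of~$K_D$ that vanish on~$\Omega_{X_k}$ form a subspace of codimension at least~$w$. A generic $w$-dimensional subspace~$K$ of~$K_D$ meets each of these $m$ subspaces trivially, which gives (Q1). Let $Q$ be the matrix of the quadratic form
\[
(x_I+D_{II}^{-1}D_{IB}x_B)^{\top}D_{II}\,(x_I+D_{II}^{-1}D_{IB}x_B)+\mathrm{dist}(x_B,K_B)^2,
\]
where $K_B$ is the restriction of $K$ to~$B$ and the distance is Euclidean. The matrix~$Q$ is rational and positive semidefinite, and its kernel is~$K$. It agrees with $D$ outside $B\times B$, and $B$ is a clique, so it has the required zeros.

Finally, let $Y\notin\CC$, and let $S$ be a set of fewer than $w$ coordinates that meets all paths from $B$ to~$\Omega_Y$. Some non-zero $x\in K$ vanishes on~$S$. Let $O$ be the union of the components of $\Omega\setminus S$ that meet~$\Omega_Y$. Then $O\subseteq I$, and the equations of~$K_D$ indexed by~$O$ read $D_{OO}x_O=0$. Since $D_{OO}$ is positive definite, $x$ vanishes on $O\cup S\supseteq\Omega_Y$. This is~(Q2).
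\end{proof}

We can now carry out the reduction.

\begin{lemma}\label{lem:simulation}
Let $H$ be a hypergraph and let $\alpha$ be non-negative integer weights with $w=\mw(H,\alpha)\geq1$. There are an integer $C\geq2$ and a polynomial-time algorithm that, given an edge formula with a $(q,\tau)$-layout in dimension~$w$, computes a collection over~$H$ that is globally consistent if and only if the formula is satisfiable. In this collection, each attribute~$A$ takes at most $C\tau^Cq^{\alpha(A)}$ values, and each bag has cardinality at most~$C\tau q^w$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:pieces}, it suffices to construct a collection over~$P$. Take $Q$ and $K$ from Lemma~\ref{lem:form}, and fix a group isomorphism $h:\ZZ^w\to K\cap\ZZ^\Omega$, with components $h_i$ for $i\in\Omega$. Let $Y_1,\ldots,Y_r$ be the hyperedges outside~$\CC$. By (Q2), there are non-zero $p_1,\ldots,p_r\in\ZZ^w$ such that $h(p_j)$ vanishes on~$\Omega_{Y_j}$. After scaling them, we may assume that their $2^r$ subset sums are distinct. All of these objects depend only on $H$ and~$\alpha$.

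\paragraph{Step 1: Copies.} Apply Lemma~\ref{lem:table} to obtain $J$ and~$b$. The \emph{location} $\ell(a)$ of a symbol~$a$ is the location of its owner. Its \emph{tag} consists of the color of its owner and its index among the symbols of that owner. There are $O(\tau)$ tags. By (L1) and (T1), $|J|=O(\tau q^w)$.

For each $\eta\in\{0,1\}^r$, take a copy of the symbols and the cells, with the same tags and with all locations translated by $q\sum_j\eta_jp_j$. Let $J^*$ be the union of the copies of~$J$. Different copies occupy disjoint boxes, so a symbol is determined by its location and its tag. All locations have norm~$O(q)$. No line meets two copies of~$J$. Property (T2) holds for~$J^*$, because any two entries of a tuple as in (T2) belong to the same copy.

For a function $y$ on~$J$, let $y^\eta$ be the corresponding function on copy~$\eta$, and let $|\eta|=\sum_j\eta_j$. Define
\[
b^*=\sum_{|\eta|\text{ even}}b^\eta+\sum_{|\eta|\text{ odd}}(2-b)^\eta .
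\]

\paragraph{Step 2: Encoding.} For each $A\in V\setminus Z$, choose $k(A)\in[m]$ with $A\notin X_{k(A)}$, and put $k(i)=k(A)$ for the coordinates~$i$ of~$A$. We encode a cell $F=(F_1,\ldots,F_m)$ of~$J^*$ by a $V$-tuple $\enc(F)$. Its value at an attribute~$A$ records
\begin{itemize}\itemsep=0pt
\item the tag of $F_k$, for every $k$ with $A\notin X_k$; and
\item the integer $h_i(\ell(F_{k(i)}))$, for every coordinate $i$ of~$A$.
\end{itemize}
The attributes in~$Z$ record nothing. Each attribute~$A$ takes $O(\tau^mq^{\alpha(A)})$ values. Since the hyperedges of a piece are incomparable, the attributes of~$X_k$ together record the tag of~$F_l$ for every $l\neq k$.

\begin{claim}\label{cl:lines}
Two cells $F,F'$ of $J^*$ satisfy $\enc(F)[X_k]=\enc(F')[X_k]$ if and only if $F_l=F'_l$ for all $l\neq k$.
\end{claim}

\begin{proof}
The values on~$X_k$ do not depend on the $k$-th entry, which gives one direction. Conversely, suppose that the restrictions to~$X_k$ are equal. Then $F_l$ and $F'_l$ have the same tag for $l\neq k$. By (T1) and (L3), tags determine the displacements between the entries of a cell. So there is one $p\in\ZZ^w$ with $\ell(F'_l)=\ell(F_l)+p$ for all $l\neq k$. Comparing the recorded integers shows that $h(p)$ vanishes on~$\Omega_{X_k}$. By (Q1), $p=0$, and hence $F_l=F'_l$ for $l\neq k$.
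\end{proof}

In particular, $\enc$ is injective. We use it to regard functions on~$J^*$ as signed bags over~$V$. By Claim~\ref{cl:lines}, the marginal on~$X_k$ then lists the line sums in direction~$k$.

\paragraph{Step 3: The penalty.} Call a $V$-tuple~$t$ \emph{plausible} if, for each $Y\in E$, there is an $F\in J^*$ with $t[Y]=\enc(F)[Y]$. A plausible tuple need not encode a cell. The next claim will exclude those that do not.

\begin{claim}\label{cl:penalty}
There are rational-valued functions $\varphi_Y$ on $Y$-tuples, for $Y\in E$, such that the sum $\Phi(t)=\sum_{Y\in E}\varphi_Y(t[Y])$ is non-negative for every plausible~$t$, and is zero for such a~$t$ if and only if $t\in\enc(J^*)$.
\end{claim}

\begin{proof}
Let $t$ be plausible. Every attribute outside~$X_k$ records a $k$-th tag, and two such attributes in a common hyperedge record the same one. Since $P$ is prime, the non-empty set $V\setminus X_k$ is connected in the primal graph. Thus $t$ has a well-defined $k$-th tag~$f_k$. Let $\chi_k$ be the color in~$f_k$, and let $x\in\ZZ^\Omega$ be the vector of the integers recorded by~$t$.

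As $m\geq3$, every two of these tags are recorded on a common hyperedge of~$\CC$, so they occur together in a cell. By (T1), any two different colors among $\chi_1,\ldots,\chi_m$ are the colors of the ends of an edge. By (L2), there are at most two different colors. Hence there are $\Delta\in\ZZ^w$ and $\epsilon_1,\ldots,\epsilon_m\in\{0,1\}$ with
\begin{equation}\label{eq:delta}
\delta(\chi_k,\chi_l)=(\epsilon_k-\epsilon_l)\Delta\qquad\text{for all }k,l\in[m].
\end{equation}
For $i,j\in\Omega$, put $\delta_{ij}=\delta(\chi_{k(i)},\chi_{k(j)})$, and define
\begin{equation}\label{eq:phi}
\Phi(t)=\sum_{i,j\in\Omega}Q_{ij}\Bigl(x_ix_j-2h_i(\delta_{ij})\,x_j-\tfrac12h_i(\delta_{ij})\,h_j(\delta_{ij})\Bigr).
\end{equation}
The attribute of a coordinate~$i$ records both $x_i$ and~$\chi_{k(i)}$. If $Q_{ij}\neq0$, then the attributes of $i$ and~$j$ lie in a common hyperedge, and we assign the term for $(i,j)$ to that hyperedge. This writes $\Phi$ in the required form.

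Define $o\in\ZZ^\Omega$ by $o_i=\epsilon_{k(i)}h_i(\Delta)$. Using~\eqref{eq:delta}, the symmetry of~$Q$, and $Qh(\Delta)=0$, we obtain
\begin{align*}
\sum_iQ_{ij}h_i(\delta_{ij})&=(Qo)_j-\epsilon_{k(j)}(Qh(\Delta))_j=(Qo)_j,\\
\sum_{i,j}Q_{ij}h_i(\delta_{ij})h_j(\delta_{ij})&=\sum_{i,j}Q_{ij}(\epsilon_{k(i)}-\epsilon_{k(j)})^2h_i(\Delta)h_j(\Delta)=-2\,o^{\top}Qo .
\end{align*}
Substituting in~\eqref{eq:phi} gives
\[
\Phi(t)=(x-o)^{\top}Q\,(x-o)\geq0 .
\]
Equality holds if and only if $x-o\in K\cap\ZZ^\Omega$, that is, if and only if there is a $p\in\ZZ^w$ with
\begin{equation}\label{eq:zero}
x_i=h_i(p+\epsilon_{k(i)}\Delta)\qquad\text{for all }i\in\Omega.
\end{equation}

If $t=\enc(F)$, then (L3) and~\eqref{eq:delta} give $\ell(F_l)=p+\epsilon_l\Delta$ for some~$p$ and all~$l$, so \eqref{eq:zero} holds. Conversely, assume~\eqref{eq:zero}. For each~$k$, choose a cell $F^k$ with $t[X_k]=\enc(F^k)[X_k]$. For $l\neq k$, the entry $F^k_l$ has tag~$f_l$. So its location is $p'+\epsilon_l\Delta$, where $p'$ does not depend on~$l$. By~\eqref{eq:zero}, $h(p'-p)$ vanishes on~$\Omega_{X_k}$, and (Q1) gives $p'=p$. Thus $F^k_l$ is the unique symbol with tag~$f_l$ and location $p+\epsilon_l\Delta$. Call it~$F_l$; it does not depend on~$k$. All $m$ lines through $F=(F_1,\ldots,F_m)$ meet~$J^*$. By (T2), $F\in J^*$, and by construction $t=\enc(F)$.
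\end{proof}

\paragraph{Step 4: The collection.} Put $R_Y=b^*[Y]$ for $Y\in E$. We show that a bag with these marginals exists if and only if the formula is satisfiable.

Suppose that it is satisfiable. By (T3), there is a function~$y$ on~$J$ with zero line sums such that $b+y$ takes values in $\{0,1,2\}$. Put $y^*=\sum_\eta(-1)^{|\eta|}y^\eta$. On each copy, $b^*+y^*$ equals $b+y$ or $2-(b+y)$, so it is a bag. We have $y^*[X_k]=0$ by Claim~\ref{cl:lines}. Now consider two copies whose indices differ only in~$\eta_j$. Corresponding cells have the same tags, and their recorded integers differ by $\pm h(qp_j)$, which vanishes on~$\Omega_{Y_j}$. Their encodings therefore agree on~$Y_j$, while their contributions to~$y^*$ have opposite signs. Hence $y^*[Y_j]=0$, and $b^*+y^*$ has the required marginals.

Suppose that a bag~$T$ has the marginals~$R_Y$. Since $T$ is non-negative, every tuple in its support is plausible. By Claim~\ref{cl:penalty},
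\[
\sum_tT(t)\Phi(t)=\sum_{Y\in E}\sum_{t'}R_Y(t')\varphi_Y(t')=\sum_{F\in J^*}b^*(F)\Phi(\enc(F))=0,
\]
where $t'$ ranges over $Y$-tuples. All terms on the left are non-negative, so $T$ is supported on $\enc(J^*)$. By Claim~\ref{cl:lines}, it has the same line sums as~$b^*$. Its restriction to the copy $\eta=0$ has the same line sums as~$b$, and the formula is satisfiable by~(T3).

The algorithm outputs the~$R_Y$ if they are all non-negative. Otherwise the formula is unsatisfiable, and the algorithm outputs one bag of cardinality one together with empty bags. The cardinalities are at most $3|J^*|=O(\tau q^w)$ in the first case, and the numbers of values were bounded in Step~2.
\end{proof}

\subsection{Determining the Exponent}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the first statement, test pairwise consistency by Theorem~\ref{thm:AK}. By Lemma~\ref{lem:pieces}, it remains to test the restrictions to the prime pieces. These pieces are thin by the definition of~$w$, so Lemma~\ref{lem:thin} applies.

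For the second statement, we have $w\geq1$ by Lemma~\ref{lem:zero}. Apply Lemma~\ref{lem:simulation} to the first layout of Lemma~\ref{lem:layout}, and put $n=C\tau^Cq$. Then $n\leq s^{1/w}(\log s)^{O(1)}$. As all weights are at least one, each attribute~$A$ takes at most $n^{\alpha(A)}$ values, which we rename to lie in $[n^{\alpha(A)}]$. The cardinalities are at most $C\tau q^w\leq n^w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
Let $w=\mw(H,\alpha)$. If $N\leq n^k$, then the algorithm of Theorem~\ref{thm:main} runs in time $2^{O(n^w\log n)}$, so $\ex(H,\alpha)\leq w$. If $w\geq1$ and $\gamma>\ex(H,\alpha)$, then the reduction solves 3-SAT in time $2^{s^{\gamma/w}(\log s)^{O(1)}}$, so $\sigma\leq\gamma/w$. This proves the inequalities and shows that (a) implies~(b).

For the converse, consider the triangle with unit weights, which has width~$2$, and let $N\leq n^k$. By Theorem~\ref{thm:AK}, a consistent instance has a witness that is a list of $O(n^2\log n)$ tuples with multiplicities of $O(\log n)$ bits. Such a list can be checked against $R_X$ as follows. Project its tuples on~$X$, append the tuples of~$R_X$ with negated multiplicities, sort, and verify that the multiplicities in each run of equal tuples add up to zero. With a sorting network~\cite{Batcher}, this is a circuit of size $n^2(\log n)^{O(1)}$. Hence the instance reduces in polynomial time to a 3-CNF formula with $n^2(\log n)^{O(1)}$ clauses, and the exponent of the triangle is at most~$2\sigma$. If (b) holds, then $2\leq2\sigma$, which gives~(a).
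\end{proof}

\section{Consistency with Bounded Attributes}\label{sec:bounded}

Let $H=(V,E)$ be a hypergraph, let $U\subseteq V$, and let $d\geq1$. The problem $\GCPB(H,U,d)$ asks: given a collection over~$H$ in which every attribute outside~$U$ has domain~$[d]$, is the collection globally consistent? The attributes in~$U$ are unrestricted, and multiplicities are written in binary.

For an attribute~$A$ of a piece~$P$, let $E_A$ be the set of hyperedges of~$P$ that contain~$A$. The piece is \emph{$U$-hierarchical} if, for all of its attributes $A,B$ that lie in~$U$, the sets $E_A$ and $E_B$ are disjoint or one contains the other.

We need a result about integer programs. The \emph{dual graph} of a system of linear equations has the equations as vertices, and two of them are adjacent if they share a variable. A graph has \emph{treedepth} at most~$k$ if its vertices can be arranged in a rooted forest with at most $k$ levels so that every edge joins a vertex to an ancestor. By~\cite[Theorem~6]{KLO}, if the coefficients of a system and the treedepth of its dual graph are bounded by constants, then the existence of a non-negative integer solution can be decided in polynomial time, with the right-hand sides in binary.

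\begin{theorem}\label{thm:dichotomy}
Let $H=(V,E)$ be a hypergraph and let $U\subseteq V$.
\begin{enumerate}\itemsep=0pt
\item If every prime piece of $H$ is $U$-hierarchical, then $\GCPB(H,U,d)$ is solvable in polynomial time for every fixed~$d$.
\item Otherwise, there is a $d_0$ such that $\GCPB(H,U,d)$ is NP-complete for every $d\geq d_0$, even with multiplicities in unary.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first statement, Lemma~\ref{lem:pieces} lets us assume that $H$ is itself a $U$-hierarchical piece. Restrict the domains of the attributes in~$U$ to the values that occur in the input, and put $\bar U=V\setminus U$. Order $U$ so that $|E_A|$ is non-increasing. Let $\mathcal{T}$ be the set of all initial segments of the ordered sets $X\cap U$ with $X\in E$. A segment whose last element is~$A$ consists exactly of the attributes $B\leq A$ with $E_B\supseteq E_A$. Make $\mathcal{T}$ a tree with root~$\emptyset$, in which the parent~$S^-$ of a non-empty segment~$S$ is obtained by removing the last element. Then every attribute of~$U$ is introduced at exactly one node.

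Consider the system whose unknowns are the multiplicities of bags $T_S$ over $S\cup\bar U$, for $S\in\mathcal{T}$, and whose equations say that
\[
T_S[S^-\cup\bar U]=T_{S^-}\quad(S\neq\emptyset),\qquad\qquad T_{X\cap U}[X]=R_X\quad(X\in E).
\]
It has polynomial size and coefficients in $\{-1,0,1\}$. The marginals of a witness form a solution. Conversely, the bags of a solution can be glued one at a time, from the root downwards, to form a witness.

The pairs $(S,t)$, where $S\in\mathcal{T}$ and $t$ is an $S$-tuple, form a tree of depth at most~$|U|$, in which the parent of $(S,t)$ is $(S^-,t[S^-])$. Each equation is indexed by a tuple over $S^-\cup\bar U$ or over~$X$. Attach it to the pair given by the restriction of that tuple to the attributes in~$U$. Since $d$ is fixed, each pair receives $O(1)$ equations. The multiplicity in~$T_S$ of a tuple that extends~$t$ occurs only in equations attached to $(S,t)$ or to its parent. Replacing each pair by a path on its equations shows that the dual graph has bounded treedepth. So the system can be solved in polynomial time.

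For the second statement, membership in NP is part of Theorem~\ref{thm:AK}. Give weight one to the attributes in~$U$ and weight zero to the others. By assumption, some prime piece has attributes $A,B\in U$ and hyperedges $X,Y,Y'$ such that $X$ contains both attributes, $Y$ contains $A$ but not~$B$, and $Y'$ contains $B$ but not~$A$. Neither attribute lies in $X\cap Y\cap Y'$, and every cut between two of these hyperedges contains $X\cap Y\cap Y'$ together with $A$ or~$B$. Hence the marginal width is at least one. Apply Lemma~\ref{lem:simulation} to the second layout of Lemma~\ref{lem:layout}. This reduces 3-SAT to collections of polynomial cardinality in which every attribute outside~$U$ takes at most $C\tau^C=O(1)$ values.
\end{proof}

For $U=V$, Theorem~\ref{thm:dichotomy} is the dichotomy of~\cite{AK}: the prime pieces of an acyclic hypergraph have one hyperedge, whereas $C_k$ and $H_k$ are not hierarchical. For $|U|=1$, it gives the tractability result known from $n$-fold integer programming~\cite{DHOW}. The cycle~$C_k$ falls on the tractable side exactly when no two attributes in~$U$ are adjacent.

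\section{Concluding Remarks}\label{sec:conclusions}

Marginal width extends the boundary between acyclic and cyclic schemas to a scale. For polynomially bounded multiplicities, and under the randomized Satisfiability Hypothesis, it is the exact exponent of bag consistency for every schema and all positive integer weights. With weights zero and one, the same construction identifies the schemas that are tractable for every fixed bound on a given set of attributes. Three questions remain open.

The running time $N^{O(n^w)}$ is useful only for moderate multiplicities. Is there an algorithm whose running time is $2^{n^{w+o(1)}}$ times a polynomial in the binary length of the input, or do large multiplicities call for a different width?

Our algorithm uses randomness only in Case~1 of Lemma~\ref{lem:thin}, which is a bipartite matching problem with exact side constraints. Can this case be solved deterministically within the same bound?

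Finally, Theorem~\ref{thm:dichotomy} does not locate the threshold~$d_0$. For the triangle with one bounded attribute, the problem is in polynomial time for $d=2$ and is NP-complete for $d=3$~\cite{DO}. A classification of all schemas for each individual bound, and in particular for Boolean attributes, is still missing.

\end{document}
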